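# FAIR ODDS IN A LARGE BETTING GAME: A CHARACTERIZATION OF THE FAVORITE-LONGSHOT BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the two-person wager of Nash (2018) to $n$ risk-neutral gamblers who are committed to trade and state their probabilities strategically. The upper half buy a binary option from the lower half at the median. Signals are independent and identically distributed given an arbitrary state, which may include shared errors. We characterize the joint distributions of price and outcome that are limits of symmetric equilibria, as $n$ grows and the information is allowed to vary. They are exactly those with a weak, cumulative favorite-longshot bias: buying everything below a cutoff price does not gain, and buying everything above it does not lose. In an example with unbiased but shared noise, every fair (unexploitable) common strategy produces a strict bias in large markets. If beliefs are instead unbiased in every state, every fair strategy prices the option with mean squared error at most $1/(n+1)$, and this bound is asymptotically sharp. No monotone likelihood ratio is assumed.

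**JEL-codes:** D44, D82, D83, G14.

## 1. Introduction

People who study the same evidence seldom arrive at the same probability. Betting markets are valued because they are expected to remove this noise (Arrow et al., 2008). Yet their best-known regularity is an error: longshots win less often than their odds imply, and favorites win more often (Griffith, 1949).

Nash (2018) proposed that the noise and the error are connected through fairness. When two gamblers wager at the average of their noisy but unbiased probabilities, one side can exploit the other, and the odds must move toward even money to prevent it. He concluded that the favorite-longshot bias is what a fair market looks like, and suggested that it fades as the market grows.

That argument leaves its central claim open. The gamblers in it report honestly, although they could gain by doing otherwise. Moreover, the adjusted price is a conditional expectation of the outcome, so a ledger of prices and results would show no bias at all. We would like to know whether fairness puts the bias *in the ledger*, whether it could put any other error there, and which kind of noise a large market removes.

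The purpose of this paper is to answer these questions for the same game played by many gamblers. They are risk neutral and committed to trade, and their signals are independent and identically distributed given a state. We call their common strategy fair if nobody can make money against it. Every symmetric equilibrium is fair.

Our results have four implications. First, the favorite-longshot bias, in a cumulative sense, is the only miscalibration that a large fair market can display. Second, nothing more can be predicted without knowing the information, because every ledger with that pattern is a limit of exact equilibria. Third, the bias can be unavoidable: in an example with unbiased beliefs and shared noise, every fair strategy produces it in large markets. Fourth, unbiased noise that is not shared cannot sustain the bias. Whatever its distribution, the mean squared error of a fair price is at most $1/(n+1)$.

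## 2. The Basic Game with Many Players

A supporters' club runs a weekly bet. Before each match, every member writes a number between zero and one on a slip. Carla, who keeps the ledger, sorts the slips and averages the middle two. That is the price. Members in the upper half buy, from members in the lower half, a ticket that pays a dollar if the team wins.

Dan has just joined. Leafing through the ledger, he sees that cheap tickets have paid off too rarely and expensive tickets too often.

"Easy money," he says. "I will sell when the price is low and buy when it is high."

"And which number will you write?" asks Carla.

Dan considers 0.5, and sees that it makes him a buyer when the price is low and a seller when it is high. Every other interior number has the same defect.

"Then I will read the news and guess where the price is going."

"We all read the news," says Carla. "On the days it fools us, it will fool you."

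## 3. Modelling the Game

There are $n=2k\ge4$ gamblers and an outcome $Y\in\{0,1\}$. Each gambler states a number in $[0,1]$. With $m_-\le m_+$ the two middle numbers, the consensus price is

$$P_C=\tfrac12(m_-+m_+).$$

The $k$ highest gamblers buy and earn the margin $Y-P_C$. The others sell and earn $P_C-Y$. Ties are broken by lot. Besides admitting more players, we depart from Nash (2018) by fixing the payout of the option instead of the buyer's stake, and by removing the right to abandon a wager.

An *environment* specifies a random state $S$, the true probability $P_T=\Pr(Y=1\mid S)$, and private signals $X_1,\dots,X_n$ in a Polish space. Given $S$, the outcome and the signals are independent, and the signals are identically distributed. The state may contain much more than $P_T$, such as whether this week's news is misleading. A *strategy* assigns a lottery over numbers to each signal.

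A *record* is a joint distribution of $(P_C,Y)$. It is *calibrated* if $E[Y\mid P_C]=P_C$. It has the *favorite-longshot pattern* if

$$E[h(P_C)(Y-P_C)]\ge0\quad\text{for every bounded nondecreasing }h. \tag{1}$$

Equivalently, for every real cutoff $c$,

$$E[(Y-P_C)\mathbf 1\{P_C\le c\}]\ \le\ 0\ \le\ E[(Y-P_C)\mathbf 1\{P_C>c\}].$$

The pattern is cumulative, so it does not sign the error at each separate price. Calibrated records satisfy it with equality.

## 4. The Baseline Solution

Suppose the price is an unbiased estimate of $P_T$, as it is when two honest gamblers average unbiased beliefs. For bounded nondecreasing $h$,

$$E[h(P_C)(Y-P_C)]=-E\big[\operatorname{Cov}(h(P_C),P_C\mid P_T)\big]\le0.$$

Noise by itself therefore produces the *opposite* of (1). This is the regression effect studied by Erev, Wallsten and Budescu (1994), and it is what the selective gambler exploits in Nash (2018).

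Nor does honesty make a large market accurate. Let beliefs equal $P_T-\epsilon$ with probability $2/3$ and $P_T+2\epsilon$ with probability $1/3$, independently. They are unbiased, but their median converges to $P_T-\epsilon$.

## Introducing Fair Strategies

Consider one gambler, and let $L\le M\le U$ be the three middle numbers among the other $n-1$. If he states $c>M$ he buys, and if he states $c<M$ he sells. In either case he moves the price against himself by

$$K(c)=\tfrac12\big|\min\{\max\{c,L\},U\}-M\big|.$$

If he ties with $M$, let us charge him the losing side. His margin is then

$$R=\begin{cases}\operatorname{sgn}(c-M)(Y-M)-K(c)&:c\ne M\\ -|Y-M|&:c=M.\end{cases} \tag{2}$$

We call a strategy *fair* if, when all the others use it, no strategy gives this gambler $E[R]>0$. By symmetry, gamblers who all use the same strategy break even. Fairness adds that nobody can do better, except possibly by exploiting the lottery at a tie.

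**Proposition 1.** *Every symmetric Bayesian equilibrium is fair. A fair strategy exists whenever the conditional signal distributions have densities with respect to a common probability measure, in particular when there are finitely many signals.*

The proof is in Appendix I.

## 5. The Bias of the Fair Game

Our first theorem says that fairness reverses the baseline inequality, up to an error that vanishes with market size.

**Theorem 1.** *Let $h:[0,1]\to[-1,1]$ be nondecreasing.*

*(a) In every environment, every fair strategy satisfies*

$$E[h(P_C)(Y-P_C)]\ge-\frac2{\sqrt n}.$$

*(b) Let the signals and the outcome instead have any joint distribution. Suppose that each gambler lapses with probability $\delta\in(0,\frac12]$, independently of everything else, in which case a fair coin replaces his number by 0 or 1. Then every Bayesian equilibrium, symmetric or not, satisfies the same inequality with right side $-2/\sqrt{\delta n}$.*

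Appendix I gives the proof. It also shows that the conclusion can fail for asymmetric equilibria without lapses.

Taking $h(t)=2t-1$ in part (a) gives a general form of the wedge between fair odds and true probabilities:

$$E[(P_T-\tfrac12)(P_T-P_C)]\ \ge\ E[(P_C-P_T)^2]-\frac1{\sqrt n}.$$

If a large fair market misses the truth at all, it must on average miss toward even money.

Our main result is that Theorem 1 exhausts what equilibrium implies about a large market's record.

**Theorem 2.** *The following properties of a record are equivalent. In (ii) and (iii), convergence is weak and the environment may depend on $n$.*

*(i) It has the favorite-longshot pattern (1).*

*(ii) It is a limit of records of fair strategies as $n\to\infty$.*

*(iii) It is a limit, as $n\to\infty$, of records of symmetric Bayesian equilibria in pure strategies, in environments with finitely many states and signals.*

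The proof, in Appendix II, splits any record satisfying (1) into records with one losing longshot and one winning favorite, and builds equilibria for each.

### The Origin of the Bias

A stated number is a limit order. It can buy low and sell high, and so it corrects prices that are too extreme. To profit from prices that are too moderate, a gambler must anticipate the price from his own signal. Shared errors can make that unprofitable.

For example, let $P_T$ be 0.4 or 0.6 with equal probability, and let each belief be 0 or 1. In nine weeks out of ten, each belief independently points the right way with probability $2/3$. In the tenth week, all point the wrong way. These beliefs are unbiased given $P_T$.

For large $n$, this fixed environment has exact equilibria in which the two types state numbers approaching 0.45 and 0.55 (Appendix II). In the limit, tickets priced at 0.45 win 42 percent of the time, and tickets priced at 0.55 win 58 percent of the time. Yet an optimist who insists on buying earns nothing:

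| Situation | Probability, given belief 1 | $P_T$ | $P_C$ | Margin |
|---|---|---|---|---|
| He is right, and so is the majority | 0.6 | 0.6 | 0.55 | $+0.05$ |
| He is wrong, and the majority is right | 0.3 | 0.4 | 0.45 | $-0.05$ |
| Everyone is wrong | 0.1 | 0.4 | 0.55 | $-0.15$ |

## Two Kinds of Noise

Theorem 2 shows that fairness permits the bias. We now ask whether unbiased noise can make fairness require it.

### Case A: Shared Noise

Let $P_T$ be $3/8$ or $5/8$ with equal probability. A rumor says which, and is right with probability $5/6$. A true rumor reaches each gambler independently with probability $1/2$. A false rumor reaches everybody. A gambler's signal is his belief, which is 0 if he hears that $P_T$ is low, 1 if he hears that it is high, and $1/2$ if he hears nothing. Since $\frac56\cdot\frac34=\frac58$, beliefs are unbiased given $P_T$. Fair strategies exist by Proposition 1.

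**Theorem 3.** *In the rumor environment there are $\kappa>0$ and $n_0$ such that every fair strategy with $n\ge n_0$ satisfies*

$$E[(2P_C-1)(Y-P_C)]\ge\kappa.$$

Thus, in a large market, any common strategy that makes these odds calibrated can be beaten. The proof, in Appendix III, shows that fairness and calibration together would force the uninformed to state a low number more than half the time, and also a high number more than half the time.

### Case B: Independent Noise

Now suppose beliefs are unbiased in every state, so that there is no shared error.

**Theorem 4.** *Suppose some $[0,1]$-valued function of a gambler's signal has conditional mean $P_T$ in every state. Then, for every even $n\ge4$, every fair strategy satisfies*

$$E[(P_C-P_T)^2]\le\frac1{n+1}. \tag{3}$$

*Conversely, for each $C<1$ there is such an environment, with two signals, in which every fair strategy has mean squared error at least $C/n$ for all large $n$.*

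One deviation, which requires no knowledge of the environment, enforces (3). A gambler with belief $x$ tosses a coin. On heads he states a uniformly random number. On tails he states 1 with probability $x$, and otherwise 0. Against a median $M$, his expected holding is $P_T-M$ options, so his expected gain before moving the price is $(P_T-M)^2$. Appendix IV shows that this gain outweighs his effect on the price whenever (3) fails.

## Discussion

We asked what fairness implies when many gamblers with noisy probabilities choose their numbers strategically. In the limit it implies the cumulative favorite-longshot pattern and nothing else. Independent unbiased noise disappears from the price, while shared noise can leave a bias that no fair strategy removes.

### Fairness as an Explanation of the Bias

Existing explanations appeal to risk preferences or misperceived probabilities (Snowberg and Wolfers, 2010), to heterogeneous beliefs (Ali, 1977; Manski, 2006; Ottaviani and Sørensen, 2015), or to bookmakers who face insiders (Shin, 1992). The closest to ours is that of Ottaviani and Sørensen (2010). Their rational parimutuel bettors cannot condition on the final odds, and either the bias or its reverse can result.

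Our gamblers can condition on the price, but only in one direction. This eliminates the reverse bias and leaves the ordinary one. Asking which outcomes are possible across all information structures follows Bergemann, Brooks and Morris (2017). We know of no earlier characterization of the favorite-longshot bias in these terms.

### The Promise of Betting Markets

Our game is a uniform-price double auction with a common value. The classical results on information aggregation in auctions impose an order on signals, usually through monotone likelihood ratios (Wilson, 1977; Pesendorfer and Swinkels, 1997; Kremer, 2002; Reny and Perry, 2006). So do the convergence rates of Hong and Shum (2004) and the finite-auction comparisons of Di Tillio, Ottaviani and Sørensen (2026).

Siga and Mihm (2021) remove that assumption. They characterize when a large market has an equilibrium that aggregates information. Theorem 4 concerns unbiased signals, but it covers every symmetric equilibrium at every even market size from four upward, with an explicit error. Theorems 1 to 3 describe prices when aggregation may fail. The last step in the proof of Theorem 3 uses the geometric obstacle behind their betweenness property.

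Several tools are borrowed. Bounding all equilibria through one randomized deviation is standard in work on the price of anarchy (Syrgkanis and Tardos, 2013). Bounds on the chance of being pivotal, from independence or from small exogenous noise, appear in Azevedo and Budish (2019) and Swinkels (2001). The existence argument is in the spirit of Reny (1999).

### The Problem of Participation

Our gamblers agree to play before seeing their signals. Under a common strategy they lose nothing in expectation by doing so. If they could withdraw afterward, the no-trade logic of Milgrom and Stokey (1982) would apply. We therefore explain the odds at which committed gamblers trade, and take their wish to gamble as given. Also, the signals used to prove Theorem 2 need not be unbiased beliefs. We have shown that unbiased beliefs can force the bias, but have not determined how large they can make it.

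## Appendix I

In this appendix we prove Proposition 1, compute the margin of a deviation, and prove Theorem 1.

**Proof of Proposition 1.** In a symmetric equilibrium everyone has expected margin zero. A deviator's actual margin is at least $R$, so $E[R]\le0$.

For existence, let $\mu$ be the dominating measure. Identify a strategy with a joint law of signal and number whose first marginal is $\mu$. These laws form a compact metrizable set under weak convergence. In each state, the distribution of the stated number depends continuously on the strategy. To see this, approximate the signal density in $L^1(\mu)$ by bounded continuous functions.

The function $R$ is bounded and lower semicontinuous in the stated numbers. By the portmanteau theorem and Fatou's lemma, for each deviation $\tau$ the set $\mathcal C_\tau$ of common strategies against which $\tau$ has $E[R]\le0$ is closed.

Given $\tau_1,\dots,\tau_j$, restrict all gamblers to these strategies. A finite symmetric game has a symmetric mixed equilibrium (J. F. Nash, 1951). That mixture is itself a strategy. It earns zero against itself, and so lies in every $\mathcal C_{\tau_i}$. By compactness, all the sets $\mathcal C_\tau$ have a common point. ∎

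**The margin of a deviation.** An *order* is a continuous nondecreasing function $h:[0,1]\to[-1,1]$. To place it is to state a random number $B$ with $\Pr(B\le t)=\frac12(1+h(t))$ for $0\le t<1$.

Such a $B$ has atoms only at 0 and 1. Equation (2) treats a tie at 0 as a sale and a tie at 1 as a purchase. The expected holding against any median $M$ is therefore $-h(M)$. Also,

$$K(B)=\tfrac12\int_0^1\big(\mathbf 1\{M\le t<U,\ B>t\}+\mathbf 1\{L\le t<M,\ B\le t\}\big)\,dt. \tag{4}$$

Write

$$\beta(v)=k\binom{2k-1}{k}\big(v(1-v)\big)^{k-1},\qquad \gamma=\binom{2k}{k}4^{-k}.$$

Here $\beta$ is the Beta$(k,k)$ density, whose maximum is $n\gamma$. Moreover,

$$\gamma^2=\prod_{j=1}^k\Big(\frac{2j-1}{2j}\Big)^2\le\prod_{j=1}^k\frac{2j-1}{2j+1}=\frac1{n+1}. \tag{5}$$

**Lemma 1.** *Let the deviator place the order $h_x$ on signal $x$. Fix a state $s$, put $\bar h(t)=E[h_X(t)\mid s]$, and let $F$ be the distribution function of each other gambler's number in that state. Then*

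$$E[R\mid s]=E[\bar h(M)(M-P_T)\mid s]-\frac1{2n}\int_0^1\beta(F(t))\big[1-\bar h(t)(2F(t)-1)\big]dt. \tag{6}$$

*Consequently, against a fair strategy,*

$$E[h_X(M)(Y-M)]\ge-\gamma. \tag{7}$$

*Proof.* Given $s$, the deviator's number, the other numbers and $Y$ are independent. This gives the first term of (6).

Put $v=F(t)$. The event $M\le t<U$ says that exactly $k$ of the other numbers are at most $t$, and has probability $\beta(v)v/k$. The event $L\le t<M$ says that exactly $k-1$ are, and has probability $\beta(v)(1-v)/k$. Substitution in (4) gives the second term. That term is at most $\gamma$ in size, which proves (7). ∎

**Proof of Theorem 1.** Every nondecreasing $h$ with values in $[-1,1]$ is a pointwise limit of orders, so we may assume that $h$ is an order.

Let $M_i$ be the median of the numbers other than gambler $i$'s. It equals $m_-$ for the $k$ buyers and $m_+$ for the $k$ sellers. With $\Delta=h(m_+)-h(m_-)$,

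$$\begin{aligned}\frac1n\sum_i h(M_i)(Y-M_i)&=\frac{h(m_-)+h(m_+)}2(Y-P_C)-\frac{\Delta(m_+-m_-)}4\\&\le h(P_C)(Y-P_C)+\frac\Delta2.\end{aligned} \tag{8}$$

Furthermore,

$$E[\Delta]=\int_0^1\Pr(\text{exactly }k\text{ of the }n\text{ numbers are at most }t)\,dh(t). \tag{9}$$

(a) Given the state, the count in (9) is binomial, so the probability is at most $\gamma$ and $E[\Delta]\le2\gamma$. By (7), the left side of (8) has mean at least $-\gamma$. Hence $E[h(P_C)(Y-P_C)]\ge-2\gamma$, and (5) finishes the proof.

(b) Put $\gamma'=(\delta n)^{-1/2}$. Condition on who lapses and on the numbers of those who do not. If $\ell$ members of a group lapse, the count of its numbers at most $t<1$ is a constant plus a Binomial$(\ell,\frac12)$ variable. By (5), no value has probability above $(\ell+1)^{-1/2}$. For a group of $n-1$ or $n$ gamblers, $E[1/(\ell+1)]\le1/(\delta n)$. By Jensen's inequality, no value of the count has unconditional probability above $\gamma'$. In particular, $E[\Delta]\le2\gamma'$.

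A gambler who ignores his signal and places $h$ effectively places $(1-\delta)h$. By (4), he earns at least $(1-\delta)E[h(M_i)(M_i-Y)]-\gamma'/2$. Equilibrium margins sum to zero, so these quantities have a nonpositive sum. The left side of (8) thus has mean at least $-\gamma'/(2(1-\delta))\ge-\gamma'$, and the result follows. ∎

**An asymmetric equilibrium.** Let $P_T$ equal $b=3/5$ with probability $3/5$, and $a=2/5$ otherwise. Let $k\ge5$. Independently, each belief equals $P_T$ with probability $\eta=4/k$, and otherwise lies in $\{0,1\}$ with mean $P_T$. Half of the gamblers state $b$ unless they learn that $P_T=a$, when they switch to $a$. The other half do the reverse.

Take a gambler in the first half. If he learns that $P_T=a$, then $M=a$, and stating $a$ earns the maximal margin of zero. Otherwise, let $J$ count the others who switch. Numbers above $b$ earn the same as $b$, and numbers at most $a$ earn no more than the limit as $c\downarrow a$. On $(a,b]$ his margin is affine in $c$. Its slope is $-\frac12$ if $J=0$, it is $\frac12$ if $P_T=b$ and $J=1$, and it is zero otherwise. So $b$ is optimal if

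$$k\eta(1-\eta)^{k-1}\ge(1-\eta)^k+\rho(1-\eta)^{k-1},$$

where $\rho$ denotes his posterior odds on $a$ against $b$. The second half has the same condition with $a$ and $b$ interchanged. In both cases $\rho\le9/4$, so the condition holds.

The price is $\frac12$ with probability $(1-\eta)^k\to e^{-4}$ in each state, and otherwise equals $P_T$. Thus $E[Y-P_C]$ and $E[(P_C-P_T)^2]$ have positive limits. Neither Theorem 1(a) nor Theorem 4 extends to all asymmetric equilibria.

## Appendix II

Here we prove Theorem 2. Proposition 1 shows that (iii) implies (ii). Given (ii), Theorem 1 yields (1) for continuous $h$, and pointwise approximation yields it for all $h$. It remains to show that (i) implies (iii).

Let $\mathcal A$ be the set of records satisfying (iii). It is closed, by a diagonal argument. It is also convex: choose between two environments at random, and include the choice in the state and in every signal.

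**Step 1: Reduction to two prices.** For $0<a\le b<1$, let $e_{a,b}$ be the record that gives $(P_C,Y)=(a,0)$ and $(b,1)$ probabilities proportional to $1/a$ and $1/(1-b)$. Suppose that $e_{a,b}\in\mathcal A$ whenever $a<b$. By closedness, $\mathcal A$ then contains each $e_{a,a}$ and the point masses at $(0,0)$ and $(1,1)$.

Given a record satisfying (1), define

$$\omega_0(dt)=t\Pr(P_C\in dt,\,Y=0),\qquad \omega_1(dt)=(1-t)\Pr(P_C\in dt,\,Y=1).$$

Condition (1) says that these measures have equal mass and that $\omega_1$ stochastically dominates $\omega_0$. Matching their quantiles gives a measure $\omega$ on pairs $a\le b$ with these marginals. Since $\omega_0(\{0\})=\omega_1(\{1\})=0$, it is carried by $0<a\le b<1$. Apart from its atoms at $(0,0)$ and $(1,1)$, the record equals

$$\int\Big(\frac1a+\frac1{1-b}\Big)e_{a,b}\ \omega(da,db).$$

It is therefore a mixture of members of $\mathcal A$, and lies in $\mathcal A$.

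**Step 2: An environment for two prices.** Fix $0<a<b<1$ and $0<r<\frac12$. There are two signals, low and high, and four states:

| State $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| True probability $p_s$ | 0 | 1 | 1 | 0 |
| Probability $q_s$ of the high signal | $r$ | $1-r$ | 0 | 1 |
| Limiting price $t_s$ | $a$ | $b$ | $a$ | $b$ |

Gamblers state $a$ on the low signal and $b$ on the high one. By the law of large numbers, $M$ and $P_C$ equal $t_s$ in state $s$ with probability tending to one.

For state probabilities $\alpha$, put $\lambda_s=\alpha_s(p_s-t_s)$. Let $\alpha^*$ be the probability vector proportional to

$$\Big(\frac1a,\ \frac1{1-b},\ \frac{1-2r}{1-a},\ \frac{1-2r}b\Big).$$

At $\alpha^*$, for some $w>0$,

$$\lambda=w\,\big(-1,\ 1,\ 1-2r,\ -(1-2r)\big). \tag{10}$$

**Step 3: Three exact equalities.** For each signal $x$, let $A_x=E[(Y-M)\mathbf 1\{X=x\}]$. Let $W_x(c)$ be the expectation of $\mathbf 1\{X=x\}$ times the actual margin from stating $c$, with ties broken by lot. We choose $\alpha$ so that

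$$A_{\rm low}=A_{\rm high}=W_{\rm low}(a)=0. \tag{11}$$

These equations are linear in $\alpha$, and we compute the limits of their coefficients.

Suppose $N$ others state $b$. If $N<k$, a gambler who states $a$ buys with probability $(k-N)/(n-N)$. His expected holding therefore tends to $-q_s/(1-q_s)$ when $q_s<\frac12$, and to $-1$ when $q_s>\frac12$. Similarly, the holding from stating $b$ tends to $1$ when $q_s<\frac12$, and to $(1-q_s)/q_s$ when $q_s>\frac12$. So (11) converges to the system

$$(1-r)\lambda_1+r\lambda_2+\lambda_3=0,\qquad r\lambda_1+(1-r)\lambda_2+\lambda_4=0,\qquad -r(\lambda_1+\lambda_2)=0.$$

This system has rank three and is solved by (10). For large $n$, the solutions of (11) thus form a line converging to the line through $\alpha^*$. We obtain positive probability vectors $\alpha^{(n)}\to\alpha^*$ that satisfy (11) exactly.

**Step 4: Equilibrium.** The game is symmetric and zero-sum, so $W_{\rm low}(a)+W_{\rm high}(b)=0$. Both types therefore earn zero. We check every other number.

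A number below $a$ always sells at a price of at most $M$, and earns at most $-A_x=0$. A number above $b$ always buys at a price of at least $M$, and earns at most $A_x=0$.

For $a<c<b$ we have $W_{\rm low}(c)\le E[\operatorname{sgn}(c-M)(Y-M)\mathbf 1\{X=\text{low}\}]$. The right side does not depend on $c$, and converges to

$$(1-r)\lambda_1+\lambda_3-r\lambda_2=-2wr<0.$$

Finally,

$$W_{\rm low}(b)\to(1-r)\lambda_1+\lambda_3+\frac{r^2}{1-r}\lambda_2=-\frac{wr(1-2r)}{1-r}<0.$$

For the high signal, the corresponding limits are $r\lambda_1-(1-r)\lambda_2-\lambda_4$ and $-\frac{r^2}{1-r}\lambda_1-(1-r)\lambda_2-\lambda_4$. They take the same two negative values.

The strategy is thus an exact equilibrium for all large $n$, and its limiting record lies in $\mathcal A$. As $r\uparrow\frac12$, states 3 and 4 lose their probability and that record converges to $e_{a,b}$. Hence $e_{a,b}\in\mathcal A$. ∎

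**The example of Section 5.** Here $r=\frac13$, $\alpha=(0.45,0.45,0.05,0.05)$ and $p=(0.4,0.6,0.6,0.4)$. Take $a=1-b$. Reflection about $\frac12$ gives $W_{\rm low}(a)=W_{\rm high}(b)$, so both vanish. It also gives $A_{\rm low}=-A_{\rm high}$.

The quantity $A_{\rm high}$ is affine in $b$ and converges to $0.2(0.55-b)$. So (11) holds at some $b_n\to0.55$. At $b=0.55$, equation (10) holds with $w=0.0225$, and Step 4 applies unchanged.

## Appendix III

Here we prove Theorem 3. The rumor environment has four states:

| State $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Probability $\alpha_s$ | $5/12$ | $1/12$ | $5/12$ | $1/12$ |
| True probability $p_s$ | $3/8$ | $5/8$ | $5/8$ | $3/8$ |
| Beliefs, equally likely | $0,\ \frac12$ | $0$ | $1,\ \frac12$ | $1$ |

Suppose the theorem fails. Then there are fair strategies, along a sequence $n\to\infty$, with $\limsup E[(2P_C-1)(Y-P_C)]\le0$. Equation (9) with $h(t)=t$ gives $E|P_C-M|\le\gamma/2$, so the same holds with $M$ in place of $P_C$.

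Pass to a subsequence along which the law of $M$ in each state $s$ converges to a law $\nu_s$. Define the signed measures $\lambda_s(dt)=\alpha_s(p_s-t)\nu_s(dt)$ and, for the three beliefs,

$$\Lambda_0=\tfrac12\lambda_1+\lambda_2,\qquad \Lambda_{1/2}=\tfrac12(\lambda_1+\lambda_3),\qquad \Lambda_1=\tfrac12\lambda_3+\lambda_4.$$

**Step 1: These three measures vanish.** Apply (7) to the deviation that places $h$ on belief $x$ and the zero order on the other beliefs. In the limit, $\int h\,d\Lambda_x\ge0$ for every order $h$. The three numbers $\int(t-\frac12)\,d\Lambda_x$ are therefore nonnegative. Their sum is nonpositive by assumption, so each is zero.

For any continuously differentiable $g$, both functions $t-\frac12\pm\eta g(t)$ are orders when $\eta>0$ is small. Hence $\int g\,d\Lambda_x=0$, and so $\Lambda_x=0$. It follows that

$$\lambda_1=-2\lambda_2=-\lambda_3=2\lambda_4. \tag{12}$$

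**Step 2: The price separates states 1 and 2.** Since $p_1=p_4=\frac38$, the relation $\lambda_1=2\lambda_4$ gives $5\nu_1=2\nu_4$ away from the point $\frac38$. Thus $\nu_1(\{\frac38\})\ge\frac35$. On $[0,\frac38]$ both $\lambda_1$ and $\lambda_2$ are nonnegative, so $\lambda_1=-2\lambda_2$ forces $\nu_2([0,\frac38])=0$.

Choose $c\in(\frac38,\frac12)$ with $\nu_2([0,c])<\frac12$. For large $n$ in the subsequence,

$$\Pr(M\le c\mid 1)>\tfrac12>\Pr(M\le c\mid 2).$$

**Step 3: The uninformed cannot comply.** The median of an odd number of independent draws from $F$ is at most $c$ with a probability that increases in $F(c)$ and equals $\frac12$ when $F(c)=\frac12$. Hence $F_1(c)>\frac12>F_2(c)$, where $F_s$ is the distribution function of a number in state $s$.

Let $F_*$ be the distribution function used by a gambler who has heard nothing. Then $F_1=\frac12(F_2+F_*)$, so $F_*(c)>\frac12$. He states a number below $\frac12$ with probability greater than $\frac12$.

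Likewise, (12) gives $\nu_3(\{\frac58\})\ge\frac35$ and $\nu_4([\frac58,1])=0$. The reflected argument shows that he states a number above $\frac12$ with probability greater than $\frac12$. This is a contradiction. ∎

## Appendix IV

Here we prove Theorem 4.

**The upper bound.** Let the deviator place the order $h_x(t)=t-x$, where $x$ is his unbiased belief. This is the deviation described in the main text, and it has $\bar h(t)=t-P_T$.

Fix a state, and condition all expectations on it. Let $\psi$ be the quantile function of $F$. We may write $M=\psi(V)$, where $V$ has density $\beta$. Put

$$Z=2V-1,\qquad D=M-P_T.$$

Then $E[Z^2]=1/(n+1)$ and $\beta'(V)/\beta(V)=-2(n-2)Z/(1-Z^2)$.

For continuously differentiable $G$ and $\varphi$ with $\varphi(0)=\varphi(1)=0$,

$$\int_0^1G'(t)\varphi(F(t))\,dt=-\int_0^1G(\psi(v))\varphi'(v)\,dv. \tag{13}$$

This follows from Fubini's theorem and $\varphi(F(t))=\int_0^1\mathbf 1\{\psi(v)\le t\}\varphi'(v)\,dv$. It allows $F$ to have atoms and gaps.

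Apply (13) first with $G=t-P_T$ and $\varphi=\beta$, and then with $G=\frac12(t-P_T)^2$ and $\varphi=(2v-1)\beta$. We obtain

$$\int_0^1\beta(F)\,dt=2(n-2)E\Big[\frac{ZD}{1-Z^2}\Big],$$

$$\int_0^1(t-P_T)(2F-1)\beta(F)\,dt=E\Big[D^2\Big(\frac{n-2}{1-Z^2}-(n-1)\Big)\Big].$$

The derivative of $(2v-1)\beta$ integrates to zero, which gives $(n-2)E[Z^2/(1-Z^2)]=1$. Substituting in (6) and completing the square yields the identity

$$2n\,E[R]=(n+1)E[D^2]-1+(n-2)E\Big[\frac{(D-Z)^2}{1-Z^2}\Big]. \tag{14}$$

Now average over states. The last term is nonnegative and fairness gives $E[R]\le0$, so

$$E[(M-P_T)^2]\le\frac1{n+1}. \tag{15}$$

Since $P_C=\frac1n\sum_iM_i$, Jensen's inequality proves (3).

**The lower bound.** Fix $0<d<\frac12$. Let the state be $P_T$, uniform on $[0,d]$, and let beliefs lie in $\{0,1\}$ with mean $P_T$. Fix $H>0$ and write

$$u=H/\sqrt n,\qquad f(x)=\min(x^2,u^2),\qquad \theta=\frac{1-d}{1+2d}.$$

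Write $\Pr_p$ for probability given $P_T=p$. For any common strategy and large $n$, the formula $f(y)=\int_0^u2x\mathbf 1\{|y|>x\}\,dx$ and a change of variables give

$$E[f(M-P_T)]\ge\frac1d\int_0^u2x\int_u^{d-u}\big[\Pr\nolimits_{t-x}(M>t)+\Pr\nolimits_{t+x}(M<t)\big]\,dt\,dx. \tag{16}$$

Fix a $t$ that is not an atom of either belief's lottery. Let $q_0$ and $q_1$ be the probabilities that the two beliefs lead to a number above $t$, and put $q_p=(1-p)q_0+pq_1$. Then $\Pr_p(M>t)=\Pr(V\le q_p)$. The bracket in (16) is therefore at least $1-\Pr(q_{t-x}<V\le q_{t+x})$.

If $q_1\le q_0$, this interval is empty. If $q_{t-x}\le\frac12-d$, it lies below $\frac12-d+2u$, and its probability tends to zero uniformly. In the remaining case,

$$(1-d)(q_1-q_0)\le1-q_{t-x}\le\tfrac12+d,$$

so the interval has length at most $x/\theta$. Since $\beta$ is symmetric and unimodal, its probability is at most $\Pr(\theta|Z|\le x)$.

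In all cases the bracket is at least $\Pr(\theta|Z|>x)-o(1)$, uniformly in $t$, $x$ and the strategy. As $\sqrt n\,Z$ converges in law to a standard normal variable $\xi$,

$$\liminf_{n\to\infty}nE[f(M-P_T)]\ge E[\min(\theta^2\xi^2,H^2)]. \tag{17}$$

It remains to replace $M$ by $P_C$. In each state, $\Pr(m_-\le t<m_+)=\frac2k\beta(F)F(1-F)$. Applying (13) with $G=t-P_T$ and $\varphi=v(1-v)\beta$, and averaging over states, gives $E[m_+-m_-]=2E[ZD]$. For a fair strategy, (15) and the Cauchy–Schwarz inequality bound this by $2/(n+1)$.

The function $nf$ has Lipschitz constant $2H\sqrt n$, so replacing $M$ by $P_C$ changes $nE[f(M-P_T)]$ by $o(1)$. Given $C<1$, choose $d$ small and $H$ large enough that the right side of (17) exceeds $C$. Since $f(y)\le y^2$, the result follows. ∎
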